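# Large-Sample Error of the Convex Polytope Machine on Normalized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Convex Polytope Machine (CPM) can remain from the Bayes classifier when both data and faces are plentiful. Its training objective charges a negative instance once for every face that it violates, so the usual consistency theory does not apply. We study global minimizers of this objective as the sample size and the number of faces grow and the regularization vanishes at suitable rates. For every distribution of unit-norm instances, the limiting error of the double-sided CPM is at most $e\approx2.718$ times the Bayes error. For the single-sided CPM the factor is $5e/(e+2)\approx2.881$. Neither constant can be lowered in a bound valid in all dimensions, so neither machine is consistent. If both polytopes must enclose a centered ball, the limiting error of the double-sided machine tends to the Bayes error as the radius tends to one. Without normalization, both machines can have error close to $1/2$ on planar data that a polygon fits almost perfectly.

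## 1 Introduction

Piecewise-linear classifiers are attractive for large data sets because their capacity can be raised one hyperplane at a time. The Convex Polytope Machine of Kantchelian *et al.* [1] encloses the negative class in a polytope with $K$ faces. Its double-sided version trains a second polytope around the positive class and compares the two scores. The experiments in [1] suggest making $K$ as large as one can afford. This raises the question of what the machine learns when $K$ is no longer a constraint.

The answer turns on a detail of the objective. Program (6) of [1] gives each instance one slack variable, which amounts to the hinge loss of the maximum score. The unconstrained objective in Section 4 of [1], which the training algorithm follows, charges each negative instance separately for every face. This is what splits training into independent SVMs once the positives are assigned. The two objectives differ as soon as a negative instance violates two faces, and with noisy labels the difference could grow with $K$.

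We show that on unit-norm data the effect on the globally optimal machine is bounded, and we find the best dimension-free bound. With Bayes error $R^*$, the limiting error is at most $eR^*$ for the double-sided machine and $\frac{5e}{e+2}R^*$ for the single-sided one. No margin, smoothness or convexity assumption is needed. Any bounded data set can be placed on a sphere by adding one coordinate.

For intuition, consider a large positive region with a little label noise, next to a small cluster of negatives. On a sphere, a face can cut off an arbitrarily small cap, so many faces can cover the positive region and avoid the cluster. However, the score of such a face is a rounded bump. Its summit overshoots the margin and its rim overlaps other bumps, and the noisy instances are charged for both. A single broad face has no such waste but swallows the cluster. The machine gives up the cluster when that is cheaper than the waste. The constant $e$ measures the waste of the best bumps.

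Section 2 reviews related work. Section 3 states a covering theorem and the error bounds, and Section 4 gives a constraint that removes the excess error of the double-sided machine. Section 5 describes the worst cases.

## 2 Related Work

Cover and Hart bound the limiting error of the nearest neighbor rule by twice the Bayes error [2], and our results are modeled on theirs. Kantchelian *et al.* bound the estimation error of polytope classifiers [1], and Attias and Kontorovich give sharper capacity bounds for maxima of affine functions [3]. Such bounds do not say whether the minimizer of the objective classifies well. Gottlieb *et al.* [4] and Patel and Vempala [5] give other algorithms with guarantees when the labels come from a polytope with a margin. We keep the objective of [1] and allow arbitrary labels.

Zhang [6] and Bartlett *et al.* [7] show that minimizing the hinge loss over a rich class yields the Bayes rule. Their theory concerns losses that depend on the score alone, and the CPM loss does not. Tewari and Bartlett show that several multi-class hinge losses are inconsistent [8]. That failure occurs at a single instance, whereas ours comes from how faces fit together across instances. Long and Servedio [9] and Ben-David *et al.* [10] show that convex losses over linear classes can have error far above the best in the class.

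Two of our tools have close precedents. The factor $e$ between a tail probability and its best hinge majorant is known for log-concave tails from the work of Pinelis [11] and Bentkus [12]. Our lower bounds assign prices to instances, as in the dual of facility location [13].

To our knowledge, the large-sample error of the CPM has not been studied before. We contribute 1) a covering theorem with constant $e$ for arbitrary measures on a sphere, 2) the optimal dimension-free constants for both machines, and 3) a repair that works for two polytopes and can fail for one.

## 3 Convex Polytopes with Many Faces

In this section, we pass from the training problem to its population limit and bound the error of near-optimal machines.

### 3.1 Problem Setup and Losses

Except in Section 5.2, instances lie on the unit sphere $S$ of $\mathbb R^d$. Let $\mu$ be their distribution, $p(x)=\Pr(y=1\mid x)$ and $q=1-p$. The measures of the two classes are $P=p\mu$ and $N=q\mu$, and the Bayes error is $R^*=\int\min(p,q)\,d\mu$.

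With $f_k(x)=\mathbf W_k\cdot(x,1)$ and $n$ independent examples, the CPM minimizes

$$\frac1n\sum_{i:y^i=-1}\sum_{k=1}^K[1+f_k(x^i)]_+ +\frac1n\sum_{i:y^i=+1}\big[1-\max_k f_k(x^i)\big]_+ +\lambda\|\mathbf W\|^2. \tag{1}$$

We rescale the scores to $u_k=(1+f_k)/2$. A *face* is an affine function, and a *machine* is a finite nonempty list $u=(u_k)$ of faces. We write $U=\max_k u_k$, and a bar denotes clipping to $[0,1]$. The population loss, divided by two, is

$$L(u)=C(u)+\int[1-U]_+\,dP,\qquad C(u)=\sum_k\int[u_k]_+\,dN.$$

We call $C(u)$ the *charge*. Let $L^*$ be the infimum of $L$ over all machines, and let $\Delta(u)=L(u)-L^*$. A sequence of machines is *minimizing* if $\Delta\to0$.

The *mirror machine* $v$, with $V=\max_k v_k$, is trained with the labels exchanged. Its loss $L'$, infimum $L'^*$ and excess $\Delta'$ are obtained by exchanging $P$ and $N$. The single-sided CPM predicts $+1$ when $U>1/2$, and we denote its error by $R_1(u)$. The double-sided CPM predicts $+1$ when $U>V$, and we denote its error by $R_2(u,v)$.

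For $0\le\rho<1$, a face $a+w\cdot x$ is *$\rho$-local* if $a+\rho\|w\|\le0$, that is, if it is nonpositive on the centered ball of radius $\rho$. A machine is $\rho$-local if all its faces are.

**Proposition 1.** *Let $u^n$ be a global minimizer of (1), where $K\to\infty$, $\lambda K\to0$ and $K^2/(\lambda n)\to0$. Then $\mathbb E\,L(u^n)\to L^*$. For fixed $\rho$, the same holds when both the minimization and the infimum are restricted to $\rho$-local machines.*

For example, one can take $K=\lceil n^{1/5}\rceil$ and $\lambda=n^{-2/5}$. By passing to almost surely convergent subsequences, each asymptotic bound below for minimizing sequences also holds for the expected error of these trained machines.

### 3.2 Covering a Set with Faces

Raising the score to 1 on a set $A$ requires a charge of at least $N(A)$. The following theorem shows that a constant multiple suffices, whatever the set and the measure.

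**Theorem 1.** *Let $0\le b\le1$ and $s>0$, and put*

$$\alpha=s\,e^{b/s},\qquad \beta=1-b-s+s\,e^{-(1-b)/s}.$$

*For every distribution on $S\times\{-1,1\}$, every Borel set $A\subseteq S$, every $\rho\in[0,1)$ and every $\varepsilon>0$, there is a $\rho$-local machine $u$, containing the zero face, such that*

$$C(u)+\int_A[1-U]_+\,dP\le\alpha N(A)+\beta P(A)+\varepsilon .$$

*In particular, $b=s=1$ gives the bound $eN(A)+\varepsilon$.*

The proof tilts $\mu$ by a factor $e^{w\cdot x}$ until it is concentrated on the uncovered part of $A$. It then slides a face along $w$ and averages over the offset with exponential weights. Some offset must be economical, and repeating the step exhausts $A$.

### 3.3 Error Bounds for the CPM

**Theorem 2.** *For every $d$, every distribution on $S\times\{-1,1\}$ and all machines $u,v$,*

$$R_2(u,v)\le eR^*+\Delta(u)+\Delta'(v),\qquad R_1(u)\le\frac{5e}{e+2}R^*+3\Delta(u).$$

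Along minimizing sequences the excess terms vanish. In particular, every noise-free labeling of the sphere is learned perfectly in the limit. The first bound holds because each polytope wastes charge only on the noise in the region that it has to cover, and the two regions are disjoint. The second compares the machine with rescaled copies of itself. Both proofs are in the appendix.

**Discussion.** With one slack variable per instance, the population loss would be the ordinary hinge loss

$$H(u)=\int[U]_+\,dN+\int[1-U]_+\,dP.$$

Every continuous function $\phi$ on $S$ is a uniform limit of functions $\max_j\{\phi(x_j)-M(1-x_j\cdot x)\}$. Minimizing $H$ therefore yields the Bayes error by [6, 7]. The constants in Theorem 2 are thus the price of splitting the problem into independent SVMs.

## 4 Learning with Local Faces

The example in the introduction suggests that broad faces cause the excess error. We can exclude them by requiring every face to be $\rho$-local. This is a second-order cone constraint on each row of $\mathbf W$. For a fixed assignment of the positives, training still splits into independent convex problems.

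**Theorem 3.** *Call a sequence $\rho$-minimizing if its machines are $\rho$-local and their loss tends to the infimum over $\rho$-local machines.*

*(a) For every distribution on $S\times\{-1,1\}$ and every $\xi>0$, there is $\rho_0<1$ such that, for all $\rho\in[\rho_0,1)$, all $\rho$-minimizing sequences satisfy $\limsup R_2(u^n,v^n)\le R^*+\xi$.*

*(b) There are a distribution on a sphere and constants $c>0$ and $\rho_0<1$ such that, for all $\rho\in[\rho_0,1)$, all $\rho$-minimizing sequences satisfy $\liminf R_1(u^n)\ge R^*+c$.*

Where the positives have a slim majority, local faces raise $U$ above 0 but need not raise it above $1/2$. The mirror machine gains nothing from raising $V$ there. Comparing $U$ with $V$ detects the majority, while comparing $U$ with $1/2$ can miss it.

## 5 Worst-Case Evaluation

### 5.1 Sharpness of the Constants

**Theorem 4.** *For every $\xi>0$, there is a distribution on a finite-dimensional unit sphere, with $R^*>0$, on which all minimizing sequences satisfy*

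$$\liminf R_2(u^n,v^n)\ge(e-\xi)R^*.$$

*There is another such distribution on which they satisfy*

$$\liminf R_1(u^n)\ge\Big(\frac{5e}{e+2}-\xi\Big)R^*.$$

Both distributions live on a few parallel latitudes near the equator of a high-dimensional sphere. Latitude $t$ carries the point $(\gamma t,\sqrt{1-\gamma^2t^2}\,z)$, where $z$ is a uniform unit vector and $\gamma$ is small. Table 1 gives the masses. We show that every near-optimal machine behaves like the single face $u=t$. This face misclassifies the negatives at $T$ and the positives at $\tau$.

| Latitude $t$ | $0$ | $\tau=\frac12-\delta$ | $1$ | $T>1$ |
|---|---|---|---|---|
| Positive mass | $0$ | $2\iota$ | $1/\delta$ | $\delta$ |
| Negative mass | $N_0=3$ | $N_\tau\to\iota/2$ | $N_1\to1/e$ | $N_T\to1-\iota/2-1/e$ |

Table 1: Unnormalized masses, with limits as $\delta\to0$. We take $\iota=0$ for the double-sided machine and $\iota=1$ for the single-sided one.

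### 5.2 Unnormalized Data

Off the sphere, a polytope cannot represent every labeling. The next result shows that the per-face loss can fail even when a polygon does fit the data.

**Proposition 2.** *For every $\xi>0$, there is a distribution supported in a disc of $\mathbb R^2$, with $R^*=0$, on which some machine has $H(u)\le\xi$, but all minimizing sequences satisfy $\liminf R_1\ge\frac12-\xi$ and $\liminf R_2\ge\frac12-\xi$.*

If $\|x\|\le r$, the map $x\mapsto(x,\sqrt{r^2-\|x\|^2})/r$ places the data on a sphere without changing $R^*$. By Theorem 2, this one extra coordinate lowers the limiting error in Proposition 2 to zero.

## 6 Conclusion

On normalized data, the globally optimized CPM is not consistent, but its limiting error is within a constant factor of the Bayes error. The best dimension-free factors are $e$ with two polytopes and $5e/(e+2)$ with one. Confining the faces to ever smaller caps removes the excess for the double-sided machine. These results are asymptotic. They give no bound on the number of faces needed, and they do not show that stochastic gradient descent finds a global minimizer.

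## References

[1] A. Kantchelian, M. C. Tschantz, L. Huang, P. L. Bartlett, A. D. Joseph, and J. D. Tygar. Large-margin convex polytope machine. In *Advances in Neural Information Processing Systems*, 2014.

[2] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1), 1967.

[3] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[4] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719.

[5] S. Patel and S. S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[6] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32(1), 2004.

[7] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

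[8] A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8, 2007.

[9] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[10] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[11] I. Pinelis. Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*. Birkhäuser, 1998.

[12] V. Bentkus. On Hoeffding's inequalities. *Annals of Probability*, 32(2), 2004.

[13] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.

[14] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

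## Appendix

We repeatedly use the fact that adding the zero face does not increase the loss. It replaces $[1-U]_+$ by $1-\bar U$.

### A Proof of Proposition 1

The zero face $f_k=-1$ has a weight vector of norm 1. Comparing with $K$ zero faces shows that the minimizer satisfies $\|\mathbf W\|^2\le B^2:=2/\lambda+K$.

Maurer's inequality [14] states that if the functions $h_i:\mathbb R^K\to\mathbb R$ are $M$-Lipschitz for the Euclidean norm, then

$$\mathbb E\sup_f\sum_i\sigma_ih_i(f(x^i))\le\sqrt2\,M\;\mathbb E\sup_f\sum_{i,k}\sigma_{ik}f_k(x^i),$$

where the $\sigma$'s are independent uniform signs. The loss of an instance in (1) is $\sqrt K$-Lipschitz. Over $\|\mathbf W\|\le B$, the expectation on the right is at most $B\sqrt{2nK}$. By symmetrization, the expected supremum of population loss minus empirical loss on this ball is at most $4KB/\sqrt n$.

Fix a machine $u^0$ with weights $\mathbf W^0$, and pad it to $K$ faces with zero faces. Optimality of $u^n$ gives

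$$2\,\mathbb EL(u^n)\le2L(u^0)+\lambda(\|\mathbf W^0\|^2+K)+4KB/\sqrt n .$$

The last two terms tend to zero, and $u^0$ is arbitrary. The zero face is $\rho$-local, so the same proof covers the constrained problem. ∎

### B Proof of Theorem 1

**Lemma 1.** *If $E\subseteq S$ has $\mu(E)>0$, then for all $\rho\in[0,1)$ and $\eta>0$ there is $w\in\mathbb R^d$ with*

$$e^{\rho\|w\|}+\int_{S\setminus E}e^{w\cdot x}\,d\mu<\eta\int_Ee^{w\cdot x}\,d\mu .$$

*Proof.* Suppose not. Then the signed measure $\nu=\mu|_{S\setminus E}-\eta\,\mu|_E$ satisfies $\int e^{w\cdot x}d\nu\ge-e^{\rho\|w\|}$ for all $w$. Put $w=my$ with $m>0$, and multiply by $e^{-m(1+\|y\|^2)/2}$. Since $\|x\|=1$ and $2\|y\|\le1+\|y\|^2$, we get

$$\int e^{-m\|x-y\|^2/2}\,d\nu(x)\ge-e^{-m(1-\rho)(1+\|y\|^2)/2}.$$

Let $\phi:\mathbb R^d\to[0,1]$ be continuous. Multiply by $(m/2\pi)^{d/2}\phi(y)$ and integrate over $y$. As $m\to\infty$, the left side tends to $\int\phi\,d\nu$. The right side is at least $-(1-\rho)^{-d/2}e^{-m(1-\rho)/2}$, which tends to zero. Hence $\nu$ is nonnegative, contradicting $\nu(E)<0$. ∎

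Call a Borel set $F$ *good* if $\mu(F)>0$ and some $\rho$-local face $g$ satisfies

$$\int[g]_+\,dN+\int_F[1-g]_+\,dP\le\alpha N(F)+\beta P(F)+\varepsilon\mu(F). \tag{2}$$

We claim that every set $E$ of positive measure contains a good set. For $w\in\mathbb R^d$ and $\theta\in\mathbb R$, let

$$g_\theta(x)=b+s(w\cdot x-\theta),\qquad F_\theta=E\cap\{w\cdot x\ge\theta\}.$$

Let $D(\theta)$ be the left side of (2) minus its right side for this pair. For each $x$, direct integration gives

$$\int_{\mathbb R}[g_\theta(x)]_+e^\theta d\theta=\alpha e^{w\cdot x},\qquad \int_{-\infty}^{w\cdot x}[1-g_\theta(x)]_+e^\theta d\theta=\beta e^{w\cdot x},\qquad \int_{-\infty}^{w\cdot x}e^\theta d\theta=e^{w\cdot x}.$$

By Fubini's theorem,

$$\int_{\mathbb R}D(\theta)e^\theta d\theta=\alpha\int_{S\setminus E}e^{w\cdot x}\,dN-\varepsilon\int_Ee^{w\cdot x}\,d\mu .$$

The face $g_\theta$ is $\rho$-local when $\theta\ge\theta_0:=\rho\|w\|+b/s$. Since $D\ge-(\alpha+\beta+\varepsilon)$ everywhere,

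$$\int_{\theta_0}^\infty D(\theta)e^\theta d\theta\le(\alpha+\beta+\varepsilon)e^{b/s}e^{\rho\|w\|}+\alpha\int_{S\setminus E}e^{w\cdot x}d\mu-\varepsilon\int_Ee^{w\cdot x}d\mu .$$

Lemma 1 with small $\eta$ provides a $w$ that makes the right side negative. Then $D(\theta)<0$ for some $\theta\ge\theta_0$. This forces $\mu(F_\theta)>0$, so $F_\theta$ is good.

Now take a maximal disjoint family of good subsets of $A$. It is countable, and by the claim it covers $A$ up to a null set. Keep finitely many of these sets, leaving measure at most $\varepsilon$ uncovered. Their faces, together with the zero face, form a machine. Summing (2) proves the theorem with $2\varepsilon$ in place of $\varepsilon$. ∎

### C Proof of Theorem 2

In this section, integrals without a measure are taken against $\mu$, and $r=\min(p,q)$. The choice $b=1/2$, $s=1/(2\ln2)$ in Theorem 1 gives $\alpha_0=1/\ln2$ and $\beta_0=1/2-\alpha_0/4$. Put

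$$\psi=\min\{p,\ eq,\ \alpha_0q+\beta_0p\}.$$

Every machine $u$ satisfies

$$L^*\le C(u)+\int\min\{p(1-\bar U),\psi\}. \tag{3}$$

To see this, partition $S$ according to which of $p(1-\bar U)$, $eq$ and $\alpha_0q+\beta_0p$ is smallest. Add to $u$ the faces that Theorem 1 provides for the last two parts, and let $\varepsilon\to0$. For the zero machine, (3) reads

$$L^*\le\int\psi. \tag{4}$$

**The double-sided machine.** By (4) and its mirror image,

$$L^*+L'^*\le\int\big(\min(p,eq)+\min(q,ep)\big)\le(1+e)R^*.$$

Also $L(u)\ge\int\big(q\bar U+p(1-\bar U)\big)$, and similarly for $v$. Therefore

$$L(u)+L'(v)\ge\int\big(1+(p-q)(\bar V-\bar U)\big).$$

The integrand is always at least $1-|p-q|=2r$. Where the machine predicts the strictly less likely label, we have $(p-q)(\bar V-\bar U)\ge0$, so the integrand is at least $1=r+\max(p,q)$. Hence $L(u)+L'(v)\ge R^*+R_2(u,v)$, which proves the first bound.

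**The single-sided machine.** Write $t=\bar U$, $C=C(u)$, $\Delta=\Delta(u)$, $G=\{U>1/2\}$ and $B=S\setminus G$. Then $R_1=P(B)+N(G)$ and

$$L^*\ge C+\int p(1-t)-\Delta. \tag{5}$$

We apply (3) to three machines.

*The machine $(u_k)$.* By (3) and (5), $\int[p(1-t)-\psi]_+\le\Delta$. On $B'=B\cap\{p>q\}$ we have $t\le1/2$, so

$$0\le\int_{B'}(\psi-p/2)+\Delta. \tag{6}$$

*The machine $(2u_k)$.* Here (3) gives $L^*\le2C+\int_Bp(1-2t)$. With (5), this yields $\int_Bpt\le C+\Delta$. By (4) and (5), $C+\int_Bp(1-t)\le\int\psi+\Delta$. Adding these two inequalities gives

$$0\le\int_G\psi+\int_B(\psi-p)+2\Delta. \tag{7}$$

*The machine $(2u_k-1)$.* Since $[2a-1]_+=2[a]_+-\min(1,2[a]_+)$, its charge is at most $2C-N(G)-\int_B2qt$. So (3) gives

$$L^*\le2C-N(G)-\int_B2qt+\int_B\psi+\int_G2p(1-t).$$

Add (4), and bound the resulting $2L^*$ from below by (5):

$$N(G)\le\int_G\psi+\int_B\big(2\psi-2p(1-t)-2qt\big)+2\Delta .$$

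For $0\le t\le1/2$ we have $2p(1-t)+2qt\ge\min(2p,1)=p+r$. Hence

$$R_1\le\int_G\psi+\int_B(2\psi-r)+2\Delta. \tag{8}$$

Now set

$$\omega=\frac{3-e}{e+2}\approx0.060,\qquad M=(4-2\omega)\ln2,\qquad \Lambda=M-2-\omega\approx0.630 .$$

These constants satisfy

$$(1+\omega)e=3-2\omega=\frac{5e}{e+2},\qquad M\alpha_0=4-2\omega,\qquad M\beta_0=\omega+\frac\Lambda2 .$$

Add $\omega$ times (7) and $\Lambda$ times (6) to (8). The coefficient of $\Delta$ is $2+2\omega+\Lambda<3$, and the integrand is bounded as follows.

- On $G$, it is $(1+\omega)\psi\le(1+\omega)e\,r$.
- On $B\setminus B'$, it is $2\psi-p+\omega(\psi-p)\le p=r$.
- On $B'$, it is $M\psi-q-(\omega+\Lambda/2)p\le(M\alpha_0-1)q=(3-2\omega)r$.

Each bound is at most $\frac{5e}{e+2}r$, which proves the second inequality. ∎

### D Local Faces in High Dimension

For $0<a<1$, define

$$\kappa(a)=\max_{y\ge0}\,(e^{-ay}-e^{-y})=(1-a)\,a^{a/(1-a)}.$$

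Thus $\kappa(1/2)=1/4$, and $\kappa(1-\delta)/\delta\to1/e$ as $\delta\to0$.

**Lemma 2.** *For every $\eta>0$ there are $d$, $\rho_0<1$ and $c_0>0$ such that, for $z$ uniform on the unit sphere of $\mathbb R^d$ and every face $g(z)=b+w\cdot z$:*

1. *if $g$ is $\rho_0$-local, then $\mathbb E[\bar g-a]_+\le(\kappa(a)+\eta)\,\mathbb E[g]_+$ for all $a\in(0,1)$;*
2. *otherwise, $\mathbb E[g]_+\ge c_0\|w\|$.*

*Proof.* Let $m=(d+1)/2$. Choose $d\ge3$ so large that $\big|[1-y/m]_+^m-e^{-y}\big|\le\eta/4$ for all $y\ge0$.

The density of $z_1$ is proportional to $(1-z_1^2)^{(d-3)/2}$. Hence $\Phi(h)=\mathbb E[z_1-1+h]_+$ is asymptotic to a positive multiple of $h^m$ as $h\downarrow0$. Choose $h_0\in(0,1)$ such that $\big|\Phi(\zeta h)/\Phi(h)-[\zeta]_+^m\big|\le\eta/4$ whenever $0<h\le h_0$ and $\zeta\le1$. Put $\rho_0=1-h_0$ and $c_0=\Phi(h_0)$.

Constant faces satisfy the lemma trivially. For $w\ne0$, let $h=1+b/\|w\|$, so that $\mathbb E[g-a]_+=\|w\|\,\Phi(h-a/\|w\|)$. If $g$ is not $\rho_0$-local, then $h>h_0$, which gives the second claim. If $h\le0$, both sides of the first claim vanish.

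If $0<h\le h_0$, put $y=m/(h\|w\|)$. For every $a\ge0$, the ratio $\mathbb E[g-a]_+/\mathbb E[g]_+$ is within $\eta/2$ of $e^{-ay}$. The first claim follows from $[\bar g-a]_+=[g-a]_+-[g-1]_+$. ∎

### E Proof of Theorem 3

**(a)** We may assume $\xi<1$. Let $u$ and $v$ be $\rho$-local machines whose losses are within $\varepsilon$ of the constrained infima. Put

$$A=\{p-q\ge\xi\},\qquad E=A\cap\{U\le V\}.$$

Given $\zeta>0$, choose compact sets $F_+\subseteq\{p>q\}$ and $F_-\subseteq\{p\le q\}$ that together miss measure at most $\zeta$. The cap on which a $\rho$-local face is positive has diameter at most $2\sqrt{1-\rho^2}$. For all $\rho$ close enough to 1, no such cap meets both $F_+$ and $F_-$.

Add the zero face to $v$, and delete every face that is positive somewhere on $F_+$. The charge falls by at least $\int_{F_+}p\bar V\,d\mu$. The clipped score is unchanged on $F_-$, so the other term of $L'$ rises by at most $\int_{F_+}q\bar V\,d\mu+\zeta$. Near-optimality gives $\int_{F_+}(p-q)\bar V\,d\mu\le\varepsilon+\zeta$. Since $A$ is disjoint from $F_-$,

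$$\int_A\bar V\,d\mu\le(\varepsilon+2\zeta)/\xi .$$

Next apply Theorem 1 to $E$, with $b=0$ and $e^{-1/s}=\xi/2$. On $A$,

$$\alpha q+\beta p=p-s(p-q)+ps\xi/2\le p-s\xi/2.$$

Adding the resulting faces to $u$ changes its loss by at most $\int_E(p\bar U-s\xi/2)\,d\mu$, up to an arbitrarily small amount. Near-optimality and $\bar U\le\bar V$ on $E$ give

$$\frac{s\xi}2\,\mu(E)\le\varepsilon+\int_E\bar U\,d\mu\le\varepsilon+\frac{\varepsilon+2\zeta}{\xi}.$$

Exchanging the labels gives the same bound for $E'=\{q-p\ge\xi,\ V\le U\}$. Finally, $R_2-R^*\le\xi+\mu(E)+\mu(E')$. Choosing $\zeta$ small enough and letting $\varepsilon\to0$ gives $\limsup R_2\le R^*+2\xi$. This proves (a), since $\xi$ is arbitrary.

**(b)** Take $d$ and $\rho_0$ from Lemma 2 with $\eta=0.002$, so that $2(\kappa(1/4)+\eta)\le0.95$. Let $\mu$ be uniform and $p\equiv0.51$. For a $\rho$-local machine with $\rho\ge\rho_0$, put $Y=\sum_k\mathbb E[u_k]_+$ and $\sigma=\mu(U\le1/2)$.

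The pointwise inequality $\bar U\le2[\bar U-\frac14]_++\frac14\mathbf 1\{U\le\frac12\}$ and Lemma 2 give $\mathbb E\bar U\le0.95Y+\sigma/4$. Since $Y\ge(1-\sigma)/2$,

$$L(u)\ge0.49\,Y+0.51(1-\mathbb E\bar U)\ge0.51+0.00275(1-\sigma)-0.1275\,\sigma .$$

The zero machine has loss $0.51$, so every $\rho$-minimizing sequence has $\liminf\sigma\ge0.02$. As $R_1-R^*=0.02\,\sigma$, we can take $c=0.0004$. ∎

### F Proof of Theorem 4

**The distribution.** Fix a small $\delta>0$, and take $d,\rho_0,c_0$ from Lemma 2 with $\eta=\delta^2$. The latitudes of Section 5.1 lie on the unit sphere of $\mathbb R^{d+1}$. We complete Table 1 by setting

$$Q=\iota(2+\delta),\qquad N_\tau=Q\,(\kappa(\tau)+\delta^2),\qquad N_1=\frac{\kappa(1-\delta)+\delta^2}{\delta},$$

$$N_T=1-2\delta-N_\tau-N_1,\qquad T=1+\frac{\delta+N_\tau(1-\tau)}{N_T}.$$

For small $\delta$ we have $N_T>\delta$, and the definitions give

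$$\sum_{t\ne0}N_t\,t=1-\delta,\qquad\sum_{t\ne0}N_t(1-t)=-\delta. \tag{9}$$

We leave the masses unnormalized, which affects neither minimizing sequences nor ratios of errors. The Bayes error is $R^*=N_\tau+N_1+\delta$, which tends to $\iota/2+1/e$ as $\delta\to0$.

The latitude $t$ is a linear function of the instance. The single face $u=t$ has loss

$$L_0=1-\delta+2\iota(1-\tau).$$

Below we assume $\gamma T\le1/2$. Constants in $O(\cdot)$ may depend on $\delta$, but not on $\gamma$ or on the machine.

**An inequality on the line.** For an affine function $\ell(t)=y_1t+y_0(1-t)$, define

$$c(\ell)=\sum_tN_t[\ell(t)]_+-Q[\ell(\tau)-\tau]_+ .$$

We have $[\ell(\tau)-\tau]_+\le\tau[y_1-1]_++[y_0]_+$, as well as $Q\tau\le1-3\delta/2$ and $3-Q\ge2\delta$. If $y_1<0$, the term at $t=0$ alone shows that $c(\ell)\ge0$. If $y_1\ge0$, then (9) gives

$$\begin{aligned}c(\ell)&\ge(3-Q)[y_0]_+-\delta y_0+(1-\delta)y_1-Q\tau[y_1-1]_+\\&\ge(1-\delta)\bar y_1+\tfrac\delta2[y_1-1]_++\delta|y_0|.\end{aligned}$$

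Thus $c(\ell)\ge0$ always, and

$$c(\ell)-\bar y_1\ge-\delta+\tfrac\delta2\big(|y_1-1|+|y_0|\big)\qquad\text{if }y_1\ge0. \tag{10}$$

**Narrow and wide faces.** Let $u$ be a machine with $\Delta(u)\le\varepsilon\le1$. Write $u_k^t(z)$ and $U^t(z)$ for the restrictions to latitude $t$. Call face $k$ *narrow* if $u_k^1$ is $\rho_0$-local as a function of $z$ and, when $\iota=1$, so is $u_k^\tau$. Call the other faces *wide*. We add a zero face and count it as wide; this does not affect the conclusions in (12) below.

Let $X=[\bar U^\tau-\tau]_+$. The loss of the positives at latitude $\tau$ is at least

$$2\iota(1-\tau)+\iota\delta\,\mathbb EX-Q\,\mathbb EX,\qquad\text{where}\quad X\le\sum_{\text{narrow}}[\bar u_k^\tau-\tau]_++\sum_{\text{wide}}[u_k^\tau-\tau]_+ .$$

For $y\in[0,1]$ we have $(1-y)/\delta\ge1-[y-1+\delta]_+/\delta$ and $[y-1+\delta]_+/\delta\le y$. So the loss of the positives at latitude 1 is at least

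$$1-\frac1\delta\sum_{\text{narrow}}\mathbb E[\bar u_k^1-(1-\delta)]_+-\mathbb E\max_{\text{wide}}\bar u_k^1 .$$

By Lemma 2 and the choice of $N_\tau$ and $N_1$, the charge of each narrow face at latitudes $\tau$ and 1 is at least the sum of the terms subtracted for it. We may therefore discard these charges and terms together.

For a wide face, let $w_k$ be its weight vector on the last $d$ coordinates. By the second part of Lemma 2, its charge is at least a constant multiple of $\|w_k\|$. Since $L(u)\le L_0+1$, we get $\sum_{\text{wide}}\|w_k\|=O(1)$.

Let $\ell_{k,z}(t)$ be the value of $u_k$ at the point $(\gamma t,z)$. This is affine in $t$, and at each of the four latitudes

$$|u_k^t(z)-\ell_{k,z}(t)|\le\gamma^2T^2\|w_k\|.$$

Replacing $u_k^t(z)$ by $\ell_{k,z}(t)$ for all wide faces therefore changes our lower bound by $O(\gamma^2)$.

For each $z$, choose a wide face that maximizes $\ell_{k,z}(1)$, and let $y_1$ and $y_0$ be the values of its function at 1 and 0. The zero face ensures $y_1\ge0$. Collecting terms, and then using (10) for the chosen face and $c\ge0$ for the others, we obtain

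$$\begin{aligned}L(u)&\ge2\iota(1-\tau)+1+\iota\delta\,\mathbb EX+\mathbb E\Big[\sum_{\text{wide}}c(\ell_{k,z})-\bar y_1\Big]-O(\gamma^2)\\&\ge L_0+\iota\delta\,\mathbb EX+\tfrac\delta2\,\mathbb E\big(|y_1-1|+|y_0|\big)-O(\gamma^2).\end{aligned} \tag{11}$$

We also have $L(u)\le L_0+\varepsilon$ and $U^T\ge T-T(|y_1-1|+|y_0|)-O(\gamma^2)$. By (11) and Markov's inequality, for all $z$ outside a set of probability $O(\varepsilon+\gamma^2)$,

$$U^T(z)\ge\frac{1+T}2,\qquad\text{and, if }\iota=1,\quad U^\tau(z)\le\frac12. \tag{12}$$

**The single-sided machine ($\iota=1$).** Where (12) holds, the positives at $\tau$ and the negatives at $T$ are misclassified. Every classifier errs on mass at least $N_1$ at latitude 1. Along a minimizing sequence,

$$\liminf R_1\ge2+N_1+N_T-O(\gamma^2).$$

Letting $\gamma\to0$ and then $\delta\to0$, the ratio of this bound to $R^*$ tends to

$$\frac{5/2}{1/2+1/e}=\frac{5e}{e+2}.$$

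**The double-sided machine ($\iota=0$).** The mirror machine with faces $1-t$ and $(t-1)/(T-1)$ has loss $N_1+\delta$. Every mirror machine incurs loss at least $N_1$ at latitude 1, and at least $\delta+\delta\,\mathbb E[V^T-1]_+$ at latitude $T$. Hence $\mathbb E[V^T-1]_+\to0$ along a minimizing sequence.

With (12), this gives $U^T>V^T$ outside a set of probability $o(1)+O(\gamma^2)$. Therefore

$$\liminf R_2\ge N_1+N_T-O(\gamma^2)=1-2\delta-O(\gamma^2).$$

Letting $\gamma\to0$ and then $\delta\to0$, the ratio of this bound to $R^*$ tends to $e$. ∎

### G Proof of Proposition 2

We may assume $\xi\le1/3$. Let $\mathbb E_r$ denote the average over the centered circle of radius $r$, and let $\gamma\le1/2$ be small. Place positive mass 1 uniformly at radius $1+\gamma$. Place negative masses $1+3\xi$ and $\gamma^{5/4}$ uniformly at radii 1 and 2.

The classes have disjoint supports, so $R^*=0$. Machines whose scores converge uniformly to $(\|x\|-1)/\gamma$ on the disc of radius 2 have $H\to\gamma^{1/4}$, which is below $\xi$ for small $\gamma$.

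We claim that, for small $\gamma$, every face $g$ satisfies

$$\int[g]_+\,dN\ge(1+\xi)\,\mathbb E_{1+\gamma}[g]_+. \tag{13}$$

This is clear for constant faces. Otherwise, scale $g$ to have a unit gradient, and let $\sigma$ be the fraction of the positive circle on which $g>0$. We may assume $\sigma>0$. For an absolute constant $c_1>0$,

$$\mathbb E_2[g]_+\ge c_1,\qquad\mathbb E_{1+\gamma}[g]_+\ge c_1\sigma^3,\qquad\mathbb E_1[g]_+\ge\mathbb E_{1+\gamma}[g]_+-\gamma\sigma .$$

The first bound holds because $g$ exceeds $1/2$ somewhere at radius 2. The second holds because $g$ is at least a constant times $\sigma^2$ on the middle half of its arc. The third follows by moving radially.

Distinguishing whether $\gamma\le\xi c_1\sigma^2/2$ gives $\gamma\sigma\le\frac\xi2c_1\sigma^3+O(\gamma^{3/2})$, with a constant depending only on $\xi$. Hence

$$\int[g]_+\,dN\ge(1+3\xi)\big(1-\tfrac\xi2\big)\mathbb E_{1+\gamma}[g]_+-O(\gamma^{3/2})+c_1\gamma^{5/4},$$

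which proves (13) for small $\gamma$.

By (13), $L(u)\ge1+\xi\,\mathbb E_{1+\gamma}[U]_+$, while the zero machine has loss 1. So $[U]_+\to0$ in probability on the positives along every minimizing sequence.

Circular averages of a convex function do not decrease with the radius. The mirror loss therefore satisfies

$$L'(v)\ge\mathbb E_1[V]_++(1+3\xi)\,\mathbb E_1[1-V]_+\ge1+3\xi\,\mathbb E_1|V-1|.$$

The constant face 1 has mirror loss 1, so $\mathbb E_1|V-1|\to0$ along every minimizing sequence. For unit $z$, convexity gives

$$V((1+\gamma)z)\ge V(z)+\tfrac\gamma2\big(V(z)-V(-z)\big),$$

and the right side tends to 1 in probability.

Both machines therefore reject a fraction of the positives that tends to one. After normalization, the positives have mass $1/(2+3\xi+\gamma^{5/4})$, which is at least $\frac12-\xi$ for small $\gamma$. ∎
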